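# Maximum likelihood degree of the β-stochastic blockmodel for hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The β-stochastic blockmodel is a log-linear network model with a parameter for each vertex and for each pair of blocks. Bortner, Garbett, Gross, Krawzik, McClain, and Young showed that the maximum likelihood degree of its toric variety is a product of Eulerian numbers. We extend this theorem from graphs to hypergraphs whose edge sizes form an interval, which includes uniform hypergraphs of every order. The maximum likelihood degree is again a product over the blocks. If edges have at most $r$ vertices, each factor is a multinomial sum of solution counts of explicit systems in at most $r-1$ unknowns. We evaluate these sums in closed form for $r\le4$ and determine their asymptotics for every fixed $r$.

## 1 Introduction

Many statistical models for networks are log-linear, so their likelihood equations can be studied on a toric variety. The *β-stochastic blockmodel* (β-SBM) is a basic example. Its vertices are divided into known blocks, and its sufficient statistic records the vertex degrees and the number of edges joining each pair of blocks.

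Relations such as coauthorship involve more than two vertices at a time and are recorded by hypergraphs. Hypergraph β-models were introduced in [13], and a degree-corrected hypergraph blockmodel, in which an edge may repeat a vertex, is studied in [6]. Here edges are sets of distinct vertices, as they are in the β-SBM for graphs.

The *maximum likelihood degree* (ML degree) counts the complex solutions of the likelihood equations for generic data [5]. Bortner et al. [4] used a quadratic Markov basis to prove that the β-SBM for graphs with $k\ge2$ blocks of sizes $n_1,\dots,n_k$ has ML degree
$$\prod_{n_i\ge2}(2^{n_i}-n_i-1).$$
For uniform hypergraphs with a single block, the model comes from a hypersimplex and its ML degree is an Eulerian number [2, Remark 23]. Scalings of the second hypersimplex are studied in [7, 12], and the gradient map of one elementary symmetric polynomial is studied in [11]. We know of no earlier formula for general block sizes once edges have three or more vertices.

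Our main theorem (Theorem 3.1) gives such a formula for every edge size, and it contains the formula of [4] as the case of size two. For example, for 3-uniform hypergraphs with $k\ge2$ blocks, each of size at least three, the ML degree is
$$\prod_{i=1}^k\left(\frac{3^{n_i+1}-T_{n_i}}2-(n_i+2)2^{n_i}+\binom{n_i+1}2+1\right),$$
where $T_n$ is the central trinomial coefficient. We obtain closed forms for all block sizes when edges have at most four vertices. For larger edges the formula is exact, but we do not evaluate all its terms in closed form. We do show that for $r$-uniform hypergraphs with $k\ge2$ blocks of size at least $r$, a block of size $n$ contributes a factor asymptotic to $r^{n+r-2}/(r-1)!$.

The product structure has a short proof, in the spirit of the Factoring Lemma of [4] and the multiplicativity of ML degrees under toric fiber products [3]. The main work is to compute the factors. We send all vertex degrees to zero and prove that no solution escapes. In the limit, the vertex parameters take at most $r-1$ distinct nonzero values. Counting solutions by degenerating the data is an established idea [1, 9], and our use of residues is related to the logarithmic methods of [5, 10].

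Section 2 defines the model and the systems in our formula. Section 3 states the main theorem, and Section 4 proves it assuming two lemmas. These are proved in Sections 5 and 6.

## 2 Background

### 2.1 The β-Stochastic Blockmodel for Hypergraphs

Let $V=V_1\sqcup\dots\sqcup V_k$, with $|V_i|=n_i\ge1$ and $N=|V|$. Fix integers $1\le s\le r\le N$ with $r\ge2$ and $s<N$. The set $E$ of potential edges consists of all $S\subseteq V$ with $s\le|S|\le r$. The *type* of $S$ is $\tau(S)=(|S\cap V_1|,\dots,|S\cap V_k|)$. The model $\mathcal M_{s,r}(n_1,\dots,n_k)$ has a parameter $x_v$ for each vertex and a parameter $\alpha_\tau$ for each type:
$$p_S=\alpha_{\tau(S)}\prod_{v\in S}x_v,\qquad S\in E.$$
The case $s=r$ is the $r$-uniform model, and $s=r=2$ gives the toric variety of [4]. All our results concern this monomial parametrization, not the logistic one.

### 2.2 The Design Matrix and Likelihood Equations

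The design matrix $A$ sends $u\in\mathbb C^E$ to the degrees $d_v=\sum_{S\ni v}u_S$ and the type counts $u_\tau=\sum_{\tau(S)=\tau}u_S$. Let $X_A\subseteq\mathbb C^E$ be the Zariski closure of the model. As in [4], the ML degree is the number of solutions of
$$Ap=Au,\qquad p\in X_A,$$
for generic $u$. The complement of the dense torus in $X_A$ has dimension less than $\operatorname{rank}A$. Hence all these solutions come from nonzero parameters.

### 2.3 The Core Systems

Fix $1\le\ell<r$. For $m=(m_1,\dots,m_{r-1})$, define forms $f_j,g_j$ of degree $j$ in $y=(y_1,\dots,y_{r-1})$ by
$$F=\prod_i(1+y_it)^{m_i}=\sum_jf_jt^j,\qquad G=\prod_i(1+y_it)^{1-m_i}=\sum_jg_jt^j .$$
Put $Q=FG=\prod_i(1+y_it)$. Both $Q$ and $tG\,\partial_tF$ are polynomials in $t$ of degree less than $r$. Therefore
$$\sum_{j=0}^rf_jg_{r-j}=0,\qquad\sum_{j=0}^rjf_jg_{r-j}=0.\tag{1}$$

For $m\in\mathbb Z^{r-1}$, the *core system* consists of the $r-1$ equations
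$$g_{r-j}(y)=0\quad(1\le j<\ell),\qquad f_j(y)g_{r-j}(y)=w_j\quad(\ell<j\le r),\tag{2}$$
where $w_{\ell+1},\dots,w_r\in\mathbb C$ are algebraically independent over $\mathbb Q$. The $r$th roots of unity act freely on its solutions by scaling. Let $\delta_{\ell,r}(m)$ be the number of solutions, counted with multiplicity, divided by $r$. This number is symmetric in the entries of $m$, and Lemma 4.2 shows that it is finite for $m\ge0$.

**Example 2.1.** For $r=2$, the core system is the single equation $\binom m2y^2=w_2$. Thus $\delta_{1,2}(m)=0$ for $m=0,1$, and $\delta_{1,2}(m)=1$ for $m\ge2$.

## 3 The Main Theorem

Define
$$D_n(\ell,r)=\frac1{(r-1)!}\sum_{m_0+\dots+m_{r-1}=n}\binom n{m_0,\dots,m_{r-1}}\,\delta_{\ell,r}(m_1,\dots,m_{r-1}),\tag{3}$$
where the sum is over nonnegative integers. Let $A(n,j)$ be the Eulerian number counting permutations of $n$ letters with $j$ ascents, and put
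$$T_n=\sum_{0\le a\le n/2}\frac{n!}{a!^2(n-2a)!},\qquad W_n=\sum_{0\le a\le n/3}\frac{n!}{a!^3(n-3a)!}.$$
If $k=1$ and $s=r$, the ML degree is $A(N-1,r-1)$ by [2, Remark 23]. The theorem treats all other cases.

**Theorem 3.1.**

1. *Suppose that $k\ge2$ or $s<r$. Put $\ell_i=\max(1,s-N+n_i)$ and $r_i=\min(r,n_i)$. Then*
$$\operatorname{MLdeg}\mathcal M_{s,r}(n_1,\dots,n_k)=\prod_{n_i\ge2}D_{n_i}(\ell_i,r_i).$$

2. *For $n\ge r$ we have $D_n(r-1,r)=A(n,r-1)$. The remaining factors with $r\le4$ and $n\ge r$ are*
$$\begin{aligned}
D_n(1,3)={}&\tfrac12(3^{n+1}-T_n)-(n+2)2^n+\tbinom{n+1}2+1,\\
D_n(1,4)={}&\tfrac23(4^{n+1}-W_n)-\tfrac12\big((n+3)3^{n+1}+T_n+nT_{n-1}\big)\\
&+(n^2+7n+8)2^{n-2}+1+\tbinom n2+5\tbinom n3-20\tbinom n6,\\
D_n(2,4)={}&2\cdot4^n-\tfrac12\big((n+2)3^{n+1}+nT_{n-1}\big)\\
&+(n+1)(n+2)2^{n-1}-\tbinom n2+2\tbinom n3-20\tbinom n6.
\end{aligned}$$

3. *For $1\le\ell<r\le n$,*
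$$D_n(\ell,r)=\frac{r^{n+r-\ell-1}}{(r-\ell)!}(1-\varepsilon_n),\qquad0\le\varepsilon_n\le C_rn^{-1/2}.$$
*If $\ell=1$ and $r\ge3$, then also $\varepsilon_n\ge\gamma_rn^{-(r-2)/2}$. The constants $C_r,\gamma_r>0$ depend only on $r$.*

**Example 3.2.** The first values are as follows.

| $n$ | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|
| $D_n(1,2)$ | 4 | 11 | 26 | 57 | 120 |
| $D_n(1,3)$ | 4 | 27 | 131 | 533 | 1961 |
| $D_n(1,4)$ | | 27 | 306 | 2189 | 13084 |
| $D_n(2,4)$ | | 11 | 131 | 1088 | 7267 |

For block sizes $(5,3,1,6,1,2)$, the graph model has ML degree $5928$, as computed in [4]. The 3-uniform model has ML degree $131\cdot4\cdot533=279292$, and the 4-uniform model has ML degree $306\cdot4\cdot2189=2679336$.

**Remark 3.3.** By Example 2.1, $D_n(1,2)$ counts the subsets of an $n$-set with at least two elements. Thus Part 1 recovers the formula of [4] without using a Markov basis.

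Parts 1 and 3 give the following at once.

**Corollary 3.4.** *If $k\ge2$ and all $n_i\ge r$, then the $r$-uniform model has ML degree*
$$\prod_{i=1}^kD_{n_i}(1,r)=r^N\left(\frac{r^{r-2}}{(r-1)!}\right)^k\prod_{i=1}^k\left(1-O_r(n_i^{-1/2})\right).$$

The factor $2^n-n-1$ for graphs is a sum of exponentials with polynomial coefficients. No formula of this shape holds for larger edges.

**Corollary 3.5.** *For fixed $r\ge3$, the sequence $D_n(1,r)$ satisfies no linear recurrence with constant coefficients.*

*Proof.* Otherwise $\varepsilon_n$ would satisfy such a recurrence. Since it tends to zero, it would decay exponentially, contradicting the lower bound in Part 3. ∎

## 4 Proof of the Main Theorem

We first describe the equations for one block. It will be useful to allow nonzero integer weights $\kappa=(\kappa_1,\dots,\kappa_n)$ on its vertices. Write
$$P=\prod_{v=1}^n(1+x_vt)^{\kappa_v}=\sum_je_j(x)t^j.$$
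For $\kappa=\mathbf 1_n=(1,\dots,1)$, the $e_j$ are the elementary symmetric polynomials. Let $H$ be the space of vectors $(d_1,\dots,d_n,w_\ell,\dots,w_r)$ with $\sum_vd_v=\sum_jjw_j$. For generic $(d,w)\in H$, let $B_{\ell,r}(\kappa)$ be the number of $x\in(\mathbb C^*)^n/\mathbb C^*$ with $e_\ell\cdots e_r\ne0$ and
$$\sum_{j=\ell}^rw_j\frac{x_v\partial_ve_j}{e_j}=d_v\qquad(1\le v\le n).\tag{4}$$

**Lemma 4.1.** *In the setting of Theorem 3.1(1), the ML degree is $\prod_{n_i\ge2}B_{\ell_i,r_i}(\mathbf 1_{n_i})$.*

*Proof.* The positive values of $|S\cap V_i|$ for $S\in E$ are $\ell_i,\dots,r_i$. The hypotheses give $\ell_i<r_i$ whenever $n_i\ge2$.

Let $v\ne v'$ lie in $V_i$. Since $s<N$, some $S\in E$ contains $v$ but not $v'$. Exchanging $v$ for $v'$ gives an edge $S'$ of the same type, and $p_S/p_{S'}=x_v/x_{v'}$. So a torus point $p$ determines each vector $x^{(i)}=(x_v)_{v\in V_i}$ up to a scalar. These scalars can be absorbed into $\alpha$, and once they are fixed, $p$ determines $\alpha$.

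The likelihood equation for the type $\tau$ is $\alpha_\tau\prod_ie_{\tau_i}(x^{(i)})=u_\tau$. As $u_\tau\ne0$, it has a unique solution $\alpha_\tau$ if the product is nonzero, and none otherwise. After substituting for $\alpha$, the equations for the vertices of $V_i$ become (4), with $w_j=\sum_{\tau_i=j}u_\tau$. They involve only $x^{(i)}$, and they hold trivially when $n_i=1$.

Finally, the linear map $u\mapsto(d,w)$ for block $i$ is onto $H$. Indeed, its image projects onto all vectors $w$, and the pairs $S,S'$ show that the image contains every $(d,0)$ with $\sum d_v=0$. Thus generic $u$ gives generic data in every block. ∎

The next lemma is the main step, and it is proved in Section 5. For a map $\phi:\{1,\dots,n\}\to\{0,\dots,r-1\}$, put $m^\phi_i=\sum_{\phi(v)=i}\kappa_v$ for $1\le i\le r-1$.

**Lemma 4.2 (Splitting Lemma).** *Let $n\ge1$ and $1\le\ell<r$. Suppose that all $\kappa_v$ are positive or that $\ell=1$. Then all $\delta_{\ell,r}(m^\phi)$ are finite, and*
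$$B_{\ell,r}(\kappa)=\frac1{(r-1)!}\sum_\phi\delta_{\ell,r}(m^\phi).$$

*Proof of Theorem 3.1, Part 1.* Take $\kappa=\mathbf 1_n$ and group the maps $\phi$ by the sizes of their fibers. This gives $B_{\ell,r}(\mathbf 1_n)=D_n(\ell,r)$. Now apply Lemma 4.1. ∎

For Part 2 we need the following values, which are computed in Section 6. A condition in square brackets stands for 1 if it holds and 0 otherwise.

**Lemma 4.3.** *If all entries of $m$ are 0 or 1, then $\delta_{\ell,r}(m)=0$. For $a,b,c\ge2$,*
$$\delta_{1,3}(a,0)=[a\ge3],\qquad\delta_{1,3}(a,1)=1,\qquad\delta_{1,3}(a,b)=3-[a=b].$$
*With $\chi=[a=2]+[b=2]+[a=b=3]$, the values for $r=4$ are:*

| $m$ | $\delta_{1,4}(m)$ | $\delta_{2,4}(m)$ |
|---|---|---|
| $(a,0,0)$ | $2[a\ge4]$ | $2[a\ge4]$ |
| $(a,1,0)$ | $2[a\ge3]$ | $[a\ge3]$ |
| $(a,b,0)$ | $7-[a=b]-2\chi$ | $6-2\chi$ |
| $(a,1,1)$ | $2$ | $0$ |
| $(a,b,1)$ | $7-[a=b]$ | $3-[a=b]$ |
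| $(a,b,c)$ | $16-4[a=b=c]$ | $12$ |

*Proof of Theorem 3.1, Part 2.* The models $\mathcal M_{r,r}(n,1)$ and $\mathcal M_{r,r}(n+1)$ have the same toric variety, because the ratio of the two type parameters can be absorbed into the parameter of the last vertex. Part 1 and [2, Remark 23] therefore give $D_n(r-1,r)=A(n,r-1)$.

By (3), $\sum_nD_n(\ell,r)z^n/n!=e^zK_{\ell,r}(z)$, where
$$K_{\ell,r}=\frac1{(r-1)!}\sum_{m\ge0}\delta_{\ell,r}(m)\prod_i\frac{z^{m_i}}{m_i!}.$$
Put $U=e^z-1-z$ and $U_h=\sum_{a\ge2}z^{ha}/a!^h$. Lemma 4.3 gives
$$\begin{aligned}
K_{1,3}&=\tfrac32U^2+(1+z)U-\tfrac{z^2}2-\tfrac12U_2,\\
K_{1,4}&=\tfrac83U^3+\tfrac72(1+z)U^2+(1+2z)U-\tfrac{z^2}2-\tfrac{7z^3}6-\tfrac{z^6}{36}-\tfrac{1+z}2U_2-\tfrac23U_3,\\
K_{2,4}&=2U^3+\tfrac32(2+z)U^2+(1+z-z^2)U-\tfrac{z^2}2-\tfrac{2z^3}3-\tfrac{z^6}{36}-\tfrac z2U_2.
\end{aligned}$$
With $I_h=1+z^h+U_h$, these expand to
$$\begin{aligned}
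K_{1,3}&=\tfrac32e^{2z}-2(1+z)e^z+1+z+\tfrac{z^2}2-\tfrac12I_2,\\
K_{1,4}&=\tfrac83e^{3z}-\tfrac92(1+z)e^{2z}+(2+4z+z^2)e^z+1+\tfrac{z^2}2+\tfrac{5z^3}6-\tfrac{z^6}{36}-\tfrac{1+z}2I_2-\tfrac23I_3,\\
K_{2,4}&=2e^{3z}-(3+\tfrac92z)e^{2z}+(1+4z+2z^2)e^z-\tfrac{z^2}2+\tfrac{z^3}3-\tfrac{z^6}{36}-\tfrac z2I_2.
\end{aligned}$$
The exponential generating functions of $T_n$ and $W_n$ are $e^zI_2$ and $e^zI_3$. Multiplying by $e^z$ and extracting coefficients gives the stated formulas. ∎

For Part 3, call $y\in\mathbb P^{r-2}$ a *base point* for $m$ if $f_j(y)g_{r-j}(y)=0$ for all $0\le j\le r$. The coefficients of $f_j$ and $g_j$ are polynomials in $m$, so this makes sense for complex $m$.

**Lemma 4.4.** *The set of $m\in\mathbb C^{r-1}$ that have a base point lies in a proper algebraic subset.*

*Proof.* Otherwise the variety of pairs $(m,y)$ dominates $\mathbb C^{r-1}$, and over some ball we can choose a base point $y(m)\ne0$ holomorphically. For each $j$, one of $f_j$ and $g_{r-j}$ vanishes identically along this family. Taking total derivatives with respect to $m_i$, and writing $[t^r]$ for the coefficient of $t^r$, we get
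$$0=\sum_{j=0}^rg_{r-j}\frac{df_j}{dm_i}=[t^r]\,Q\left(\log(1+y_it)+\sum_qm_q\frac{\partial y_q}{\partial m_i}\frac t{1+y_qt}\right).$$
Each $tQ/(1+y_qt)$ has degree less than $r$. Hence $h(y_i)=0$ for all $i$, where $h(z)=[t^r]\,Q\log(1+zt)$.

Now $h(0)=0$ and
$$h'(z)=[t^{r-1}]\frac Q{1+zt}=\prod_i(y_i-z).\tag{5}$$
So $h$ has degree $r$ and vanishes at all its critical points. If $h$ has $q$ distinct roots, these account for exactly $r-q$ of the $r-1$ zeros of $h'$. Thus $q=1$, and $h$ is a multiple of $z^r$. This forces $y=0$, a contradiction. ∎

*Proof of Theorem 3.1, Part 3.* We use the refined Bézout theorem [8, §12.3]: if a square system has finitely many affine solutions, their number with multiplicity is at most the product of the degrees, with equality exactly when there is no solution at infinity. Applied to (2), it gives
$$\delta_{\ell,r}(m)\le\delta^*:=r^{r-\ell-1}\frac{(r-1)!}{(r-\ell)!}.$$
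By (1), every solution at infinity is a base point. When $\ell=1$, every base point is a solution at infinity.

Let $(m_0,\dots,m_{r-1})$ be multinomial, with $n$ trials and $r$ equally likely outcomes. By (3),
$$\varepsilon_n=\mathbb E\big(1-\delta_{\ell,r}(m)/\delta^*\big).$$
Lemma 4.4 gives a nonzero polynomial $R$, depending only on $r$, with $0\le\varepsilon_n\le\Pr(R(m)=0)$.

We claim that any fixed nonzero polynomial in $m_1,\dots,m_i$, with $i\le r-1$, vanishes with probability $O(n^{-1/2})$. By induction, this holds for its leading coefficient in $m_i$. By Chebyshev's inequality, $n'=n-m_1-\dots-m_{i-1}$ is at least $n/(2r)$ except with probability $O(1/n)$. Given $m_1,\dots,m_{i-1}$ outside these two exceptional events, the polynomial has boundedly many roots in $m_i$. The variable $m_i$ is then binomial with parameters $n'$ and $1/(r-i+1)$, so each root has probability $O(n^{-1/2})$. This proves the claim and the upper bound.

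Now let $\ell=1$ and $r\ge3$. Take $m=(a,\dots,a)$, and let the $y_i$ be the $(r-1)$th roots of unity. Then $F$ and $G$ are series in $t^{r-1}$. Since $r-1$ does not divide $r$, the point $y$ is a base point, and $\delta_{1,r}(m)\le\delta^*-1$. For large $n$, Stirling's formula shows that each such $m$ with $|a-n/r|\le\sqrt n$ has probability at least a constant times $n^{-(r-1)/2}$. Summing over $a$ gives the lower bound for large $n$. For the remaining $n$, we have $\varepsilon_n>0$ because $\delta_{1,r}(0)=0$, so it suffices to decrease $\gamma_r$. ∎

## 5 Proof of the Splitting Lemma

We keep the hypotheses of Lemma 4.2. Introduce unknowns $\lambda_\ell,\dots,\lambda_{r-1}$, set $\lambda_r=1$, and define
$$\Phi:\mathbb C^{n+r-\ell}\to H,\qquad d_v=x_v\sum_{j=\ell}^r\lambda_j\partial_ve_j,\qquad w_j=\lambda_je_j.$$
The image lies in $H$ by Euler's identity, and source and target have the same dimension.

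A generic point of $H$ has no zero coordinate. Its preimages are given by the solutions of (4) scaled so that $e_r(x)=w_r$, together with $\lambda_j=w_j/e_j(x)$. Therefore
$$\deg\Phi=r\,B_{\ell,r}(\kappa),\tag{6}$$
where a map that is not dominant has degree zero.

Fix $w_{\ell+1},\dots,w_r$ as in (2), and define $w_\ell$ by $\sum_{j=\ell}^rjw_j=0$. All these $w_j$ are nonzero. We will compute $\deg\Phi$ over the point $(0,w)\in H$.

### 5.1 Sending the degrees to zero

**Lemma 5.1.** *Let $\xi\in(\mathbb C^*)^q$ and $0\le a\le b\le q$. If the elementary symmetric polynomials $e_a,e_{a+1},\dots,e_b$ vanish at $\xi$, then their gradients at $\xi$ are linearly independent.*

*Proof.* Suppose that $\sum_{j=a}^bc_j\nabla e_j(\xi)=0$ is a nontrivial relation. After shrinking the interval we may assume $c_a\ne0$. Among all such intervals and relations, choose one with $a$ least. Since $e_0=1$, we have $a\ge1$.

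Add the coordinates of the relation and use $\sum_v\partial_ve_j=(q-j+1)e_{j-1}$. This gives $e_{a-1}(\xi)=0$. The identity $e_{j-1}=\partial_ve_j+x_v\partial_ve_{j-1}$ then gives $\sum_jc_j\nabla e_{j-1}(\xi)=0$. This contradicts the choice of $a$. ∎

**Lemma 5.2.** *Some neighborhood of $(0,w)$ in $H$ has bounded preimage under $\Phi$.*

*Proof.* Suppose not. Then the closure of the graph of $\Phi$ in $\mathbb P^{n+r-\ell}\times H$ has a point at infinity over $(0,w)$. Parametrize a branch through this point of an algebraic curve meeting the graph. We obtain Laurent series $x_v(\epsilon),\lambda_j(\epsilon)$, at least one with a pole, whose image under $\Phi$ tends to $(0,w)$ as $\epsilon\to0$.

With dots denoting derivatives in $\epsilon$, the chain rule gives
$$\sum_{j=\ell}^r(\lambda_je_j)\frac{\dot e_j}{e_j}=\sum_{v:\,x_v\not\equiv0}d_v\frac{\dot x_v}{x_v}.$$
Taking residues at $\epsilon=0$ gives $\sum_jw_j\operatorname{ord}e_j=0$. By the choice of $w$, the orders $\operatorname{ord}e_j$ are proportional to $j$. Since $\lambda_r=1$, we have $\operatorname{ord}e_r=0$. Hence
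$$\operatorname{ord}e_j=\operatorname{ord}\lambda_j=0\qquad(\ell\le j\le r),\tag{7}$$
and some $x_v$ has a pole.

Suppose first that $\ell=1$. We have
$$d_v=\kappa_vx_v\sum_{j=1}^r\lambda_j\sum_{i<j}e_i\,(-x_v)^{j-1-i}.$$
By (7), this is an equation of degree $r$ for $x_v$ with coefficients in $\mathbb C[[\epsilon]]$ and leading coefficient $\pm\kappa_v$. So $x_v$ has no pole, a contradiction.

Suppose now that all $\kappa_v$ are positive. Repeating each series $x_v$ exactly $\kappa_v$ times, we may assume that all weights are 1. This preserves the $e_j$ and replaces $d_v$ by $d_v/\kappa_v$.

Sort the orders $\nu_v=\operatorname{ord}x_v$ increasingly, so that $\nu_1<0$, and put $\mu_j=\nu_1+\dots+\nu_j$. This is the least order of a monomial of $e_j$, so $\mu_r\le0$ by (7). It follows that $\mu_{r-1}<0$. Indeed, if $\nu_r>0$ then $\mu_{r-1}<\mu_r$, and otherwise $\mu_{r-1}\le\nu_1$. Thus $\mu=\min_{\ell\le j\le r}\mu_j$ is negative. Since $\mu_j$ is convex in $j$, the minimum is attained on an interval $a\le j\le b$.

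Let $L=\{v:\nu_v<\nu_b\}$ and $C=\{v:\nu_v=\nu_b\}$. We have $\nu_j=0$ for $a<j\le b$, so $|L|\le a\le b\le|L|+|C|$. For $a\le j\le b$, the monomials of order $\mu$ in $e_j$ use all of $L$ and $j-|L|$ elements of $C$.

Let $\xi$ be the vector of leading coefficients of the $x_v$ with $v\in C$. The coefficient of $\epsilon^\mu$ vanishes in each of $e_a,\dots,e_b$ and in each $d_v$ with $v\in C$. This says that
$$e_{j-|L|}(\xi)=0\quad(a\le j\le b),\qquad\sum_{j=a}^b\lambda_j(0)\nabla e_{j-|L|}(\xi)=0.$$
By (7), every $\lambda_j(0)$ is nonzero. This contradicts Lemma 5.1. ∎

### 5.2 Counting the limiting solutions

*Proof of Lemma 4.2.* For $(x,y)\in\mathbb C^n\times\mathbb C^{r-1}$, put
$$\lambda_j(x,y)=[t^{r-j}]\,Q/P\qquad(1\le j\le r).$$
Then $\lambda_r=1$. The map $\rho(x,y)=(x,\lambda_1,\dots,\lambda_{r-1})$ first replaces $y$ by the coefficients of $Q$ and then applies a triangular polynomial automorphism. So $\rho$ is finite of degree $(r-1)!$.

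Compose $\rho$ with $\Phi$, retaining $\lambda_1,\dots,\lambda_{\ell-1}$ as extra coordinates. This gives a polynomial map
$$\Theta:\mathbb C^{n+r-1}\to H\times\mathbb C^{\ell-1}$$
between spaces of equal dimension. By (6), its degree is $r!\,B_{\ell,r}(\kappa)$.

By Lemma 5.2, $\Theta$ is proper over a ball around $(0,w,0)$. Its fibers there are compact affine varieties, hence finite, and the number of preimages with multiplicity is constant on the ball. Thus $r!\,B_{\ell,r}(\kappa)$ is the colength of the ideal generated by
$$\lambda_j\ \ (1\le j<\ell),\qquad\lambda_je_j-w_j\ \ (\ell<j\le r),\qquad d_v\ \ (1\le v\le n).$$

We have $\partial_ve_j=\kappa_v[t^{j-1}]P/(1+x_vt)$. Modulo $\lambda_1,\dots,\lambda_{\ell-1}$, the second equality in (5) therefore gives
$$d_v\equiv x_v\sum_{j=1}^r\lambda_j\partial_ve_j=\kappa_vx_v\,[t^{r-1}]\frac Q{1+x_vt}=\kappa_vx_v\prod_{i=1}^{r-1}(y_i-x_v).$$

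The colength of a zero-dimensional complete intersection is additive over the factors of any one generator. Set $y_0=0$. Our colength is then a sum over all maps $\phi$, where in the term for $\phi$ each $d_v$ is replaced by $x_v-y_{\phi(v)}$. Substituting $x_v=y_{\phi(v)}$ turns $e_j$ into $f_j$ and $\lambda_j$ into $g_{r-j}$, for $m=m^\phi$. The remaining equations are exactly (2). Hence
$$r!\,B_{\ell,r}(\kappa)=\sum_\phi r\,\delta_{\ell,r}(m^\phi).\qquad∎$$

## 6 The Core Systems for Edges of Size Three and Four

### 6.1 Reduction to roots in one variable

Let $\eta(a)=1$ if $a<0$ or $a\ge r$, and let $\eta(a)=0$ otherwise. For integers $a,b$, define binary forms $\bar f_j$ by
$$(1+y_1t)^a(1+y_2t)^b=\sum_j\bar f_jt^j.$$
By a *root* of $\bar f_j$ we mean a nonzero root of $\bar f_j(1,z)$.

**Lemma 6.1.** *Let $r\ge3$. Suppose that $a,b>0$, or that $a,b<0$ and $\ell=1$.*

1. *$\delta_{\ell,r}(a,0,\dots,0)=(r-2)!\,\eta(a)$.*
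2. *If $\eta(a+b)=1$ and $\bar f_\ell\cdots\bar f_r$ has $Z$ distinct roots, then*
$$\delta_{\ell,r}(a,b,0,\dots,0)=(r-3)!\,\big(Z-\eta(a)-\eta(b)-1\big).$$
3. *For every $m\in\mathbb Z^{r-1}$, we have $\delta_{1,r}(m)=\delta_{1,r}(\mathbf 1-m)$.*

*Proof.* For $n=1$, equation (4) holds automatically, and $e_j=\binom ajx^j$. So $B_{\ell,r}(a)=\eta(a)$. Since $\delta_{\ell,r}(0)=0$, Lemma 4.2 gives the first statement.

For $\kappa=(a,b)$, put $x=(1,z)$. Then (4) reduces to
$$\sum_jw_j\,z\frac d{dz}\log\bar f_j(1,z)=d_2,$$
with $d_2,w_\ell,\dots,w_r$ generic. The left side has a simple pole at each of the $Z$ roots and no other pole on $\mathbb P^1$. Thus $B_{\ell,r}(a,b)=Z$, as in the count for scrolls in [2, Theorem 17]. Lemma 4.2 now reads
$$Z=\eta(a)+\eta(b)+\eta(a+b)+\frac{\delta_{\ell,r}(a,b,0,\dots,0)}{(r-3)!},$$
which is the second statement.

Finally, $r\,\delta_{1,r}(m)$ is the degree of the map $y\mapsto(f_jg_{r-j})_{j=0}^r$ into the linear space defined by (1). Replacing $m$ by $\mathbf 1-m$ reverses the order of the coordinates, and this reversal preserves the space. ∎

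**Lemma 6.2.** *Let $r\in\{3,4\}$, $ab>0$, and $\eta(a+b)=1$. For $1\le j\le r$, all roots of $\bar f_j$ are simple. Their number is $j$ if $a,b<0$, and $j-\max(j-a,0)-\max(j-b,0)$ if $a,b>0$. The only roots shared among $\bar f_1,\dots,\bar f_r$ are:*

- *the root $-1$ of $\bar f_1$ and $\bar f_3$, when $a=b$;*
- *the two roots of $\bar f_2$, shared with $\bar f_4$, when $r=4$ and $a=b=3$.*

*Proof.* The number of roots with multiplicity is read from $\bar f_j(1,z)=\sum_i\binom a{j-i}\binom biz^i$. Differentiating the generating function gives
$$(j+1)\bar f_{j+1}=\big((a-j)y_1+(b-j)y_2\big)\bar f_j+(a+b-j+1)y_1y_2\bar f_{j-1}\tag{8}$$
and $(\partial_1+\partial_2)\bar f_j=(a+b-j+1)\bar f_{j-1}$. Here $a+b-j+1\ne0$ for $1\le j\le r$. By (8), a root shared by consecutive forms would be a root of $\bar f_0=1$, so there is none. The second identity then shows that all roots are simple. Three pairs of forms remain.

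*The pair $(1,3)$.* At the root $z=-a/b$ of $\bar f_1$, equation (8) gives $3\bar f_3=-2(1+z)\bar f_2$. This vanishes exactly when $a=b$.

*The pair $(1,4)$.* We have
$$8\bar f_4(b,-a)=ab(a+b)\big(ab(a+b)-2(a^2-ab+b^2)\big).$$
By symmetry assume $a\le b$. The last factor is negative for $a,b<0$ and positive for $a\ge2$. For $a=1$ it equals $-(b-1)(b-2)$, which is nonzero since $a+b\ge4$.

*The pair $(2,4)$.* By (8), a root $z$ of $\bar f_2$ is a root of $\bar f_4$ exactly when $(a-3)+(b-3)z=0$. If $a=b=3$, both roots qualify. Otherwise $a,b\ne3$, and $z=(3-a)/(b-3)$ is real. Since $2\bar f_2(1,z)=(a+bz)^2-a-bz^2$, this is impossible for $a,b<0$. For $1\le a\le b$, substitution gives
$$(9-a)b^2-(a+3)^2b+9a(a-1)=0.$$
For $a\ge9$ the left side is negative. The discriminant in $b$ is $(a-3)^2(a^2+54a+9)$. For $a=4,\dots,8$, its second factor is $241,304,369,436,505$, and none of these is a square. For $a=1$ the solutions are $b=0,2$, and for $a=2$ they are $b=1,18/7$. None is an integer with $a+b\ge4$. ∎

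### 6.2 Base points in the plane

**Lemma 6.3.** *Let $r=4$, and let $m_1,m_2,m_3\ge2$ be integers. There are no base points unless $m_1=m_2=m_3$. In that case there are exactly two. At each of them $g_3\ne0$, and the products $f_jg_{4-j}$ generate the local ideal $\big(\sum y_i,\ (\sum y_i^2)^2\big)$, which has colength two.*

*Proof.* Both $F$ and $G$ satisfy an equation $Q\,\partial_tY=RY$ with $R$ a polynomial of degree at most two. So if three consecutive coefficients vanish, all later ones do. For $y\ne0$, the polynomial $F$ has degree at least two, and $G$ is not a polynomial. At a base point $f_4=g_4=0$, and therefore $(f_2,f_3)\ne(0,0)$ and $(g_2,g_3)\ne(0,0)$. The equations $f_1g_3=f_2g_2=f_3g_1=0$ now leave three cases.

Put $\pi_j=\sum m_iy_i^j$ and $\sigma_j=\sum(m_i-1)y_i^j$. Then
$$f_1=\pi_1,\qquad2f_2=\pi_1^2-\pi_2,\qquad g_1=-\sigma_1,\qquad2g_2=\sigma_1^2+\sigma_2.$$
Also $3f_3=\pi_3$ if $f_1=0$, and $3g_3=-\sigma_3$ if $g_1=0$. Write $u=y_2$ and $v=y_3$. On the line $ay_1+bu+cv=0$, the cubic $a^2(ay_1^3+bu^3+cv^3)$ restricts to
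$$\Gamma=b(a^2-b^2)u^3-3b^2cu^2v-3bc^2uv^2+c(a^2-c^2)v^3.$$

*Case 1: $f_1=f_3=g_2=0$.* Write $m=(a,b,c)$ with $a\ge b,c$. On the line $f_1=0$,
$$2ag_2=b(a+b-2)u^2+2(a+bc-b-c)uv+c(a+c-2)v^2.$$
This form is positive definite, because $\sigma_1^2+\sigma_2$ is. Its zeros are therefore a nonreal conjugate pair. It shares a zero with the real cubic $\Gamma$, so it divides $\Gamma$. Comparing coefficients of $u^3$ and $v^3$ shows that the linear quotient has nonnegative coefficients. Then so does $\Gamma$, a contradiction.

*Case 2: $g_1=g_3=f_2=0$.* Write $m=(a+1,b+1,c+1)$ with $a\ge c\ge b\ge1$, and put $\theta=a-bc-b-c$. On the line $g_1=0$,
$$-2af_2=b(a+b+2)u^2-2\theta uv+c(a+c+2)v^2.$$
Since $-b(c+1)\le\theta<a$, we have $\theta^2<bc(a+b+2)(a+c+2)$. So this form is also positive definite and divides $\Gamma$. The quotient is $\xi u+\zeta v$, where
$$\xi=\frac{a^2-b^2}{a+b+2}\ \ge\ \zeta=\frac{a^2-c^2}{a+c+2}\ \ge\ 0.$$
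The coefficient of $uv^2$ gives $c(a+c+2)\xi-2\theta\zeta=-3bc^2$. If $c\ge2$, the left side is nonnegative. Hence $b=c=1$, and the equation becomes $a(a^2-9a-4)=0$. This has no positive integer solution.

*Case 3: $f_3g_3\ne0$ and $f_1=g_1=0$.* Here $\pi_1=\sigma_1=\pi_2\sigma_2=0$. If the $m_i$ are not all equal, the real linear forms $\pi_1,\sigma_1$ are independent. Then $y$ may be taken real, which gives $\pi_2\sigma_2>0$. So the $m_i$ are equal, and $\sum y_i=\sum y_i^2=0$.

This line and conic meet transversally at the two points whose coordinates are the three cube roots of unity. There $F=(1+t^3)^{m_1}$ and $G=(1+t^3)^{1-m_1}$, so both are base points with $f_3g_3\ne0$. By (1), the local ideal is $(f_1,g_1,f_2g_2)$, which is the stated ideal. ∎

### 6.3 Proof of Lemma 4.3

If $m\ge0$ and $\sum m_i<r$, then $f_r=0$, so (2) has no solution. This covers all vectors with entries 0 or 1, as well as $(2,1,0)$. The other values for $r=3$, and the first three rows of the table, follow by inserting the root counts of Lemma 6.2 into Lemma 6.1(1) and (2).

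*The row $(a,1,1)$.* By Lemma 6.1, $\delta_{1,4}(a,1,1)=\delta_{1,4}(1-a,0,0)=2$. For $\ell=2$, the equation $g_3=0$ forces $y_1=0$ and hence $g_1=0$. This contradicts $f_3g_1=w_3$.

*The row $(a,b,1)$.* Lemmas 6.1 and 6.2 give
$$\delta_{1,4}(a,b,1)=\delta_{1,4}(1-a,1-b,0)=7-[a=b].$$
For $\ell=2$, the identities (1) turn (2) into
$$g_3=0,\qquad g_4=w_0,\qquad(\bar f_2+y_3\bar f_1)g_2=w_2,$$
with $w_0,w_2$ algebraically independent. The $g_j$ are the binary forms of Lemma 6.2 for $(1-a,1-b)$. So the first two equations have twelve simple solutions $(y_1,y_2)$, four on each of three lines, and $g_2\ne0$ at all of them. Each extends to one simple solution of the system if $\bar f_1\ne0$, and to none otherwise.

If $g_3=\bar f_1=0$, then (1) for $r=3$ and $m=(a,b)$ gives $\bar f_3=0$. Hence $a=b$ by Lemma 6.2. Conversely, for $a=b$ the form $\bar f_1$ vanishes on $y_1=-y_2$, which is one of the three lines. Thus $\delta_{2,4}(a,b,1)=3-[a=b]$.

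*The row $(a,b,c)$.* For $\ell=2$, a solution at infinity would be a base point with $g_3=0$. By Lemma 6.3 there is none, so Bézout's theorem gives $\delta_{2,4}=3\cdot4\cdot4/4=12$.

For $\ell=1$, the number $\delta_{1,4}$ counts the intersection points, away from the base points, of two generic quartics in the span of $f_2g_2$, $f_3g_1$, and $f_4$. By (1), these three forms span all five products $f_jg_{4-j}$. At each base point, the ideal they generate has two generators and colength two. By Nakayama's lemma, two generic members of the span generate it. Each base point therefore absorbs two of the sixteen intersection points, and $\delta_{1,4}=16-4[a=b=c]$. ∎

## References

[1] D. Agostini, T. Brysiewicz, C. Fevola, L. Kühne, B. Sturmfels, S. Telen. Likelihood degenerations. arXiv:2107.10518.

[2] C. Améndola, N. Bliss, I. Burke, C. R. Gibbons, M. Helmer, S. Hoşten, E. D. Nash, J. I. Rodriguez, D. Smolkin. The maximum likelihood degree of toric varieties. *J. Symbolic Comput.* 92 (2019). arXiv:1703.02251.

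[3] C. Améndola, D. Kosta, K. Kubjas. Maximum likelihood estimation of toric Fano varieties. arXiv:1905.07396.

[4] C. Bortner, J. Garbett, E. Gross, N. Krawzik, C. McClain, D. Young. Maximum likelihood degree of the β-stochastic blockmodel. *Algebraic Statistics* 16 (2025), 77–94. arXiv:2410.06223.

[5] F. Catanese, S. Hoşten, A. Khetan, B. Sturmfels. The maximum likelihood degree. *Amer. J. Math.* 128 (2006).

[6] P. S. Chodrow, N. Veldt, A. R. Benson. Generative hypergraph clustering: from blockmodels to modularity. arXiv:2101.09611.

[7] O. Clarke, S. Hoşten, N. Kushnerchuk, J. Oldekop. Matroid stratification of ML degrees of independence models. *Algebraic Statistics* 15 (2024).

[8] W. Fulton. *Intersection Theory*, 2nd ed. Springer, 1998.

[9] E. Gross, J. I. Rodriguez. Maximum likelihood geometry in the presence of data zeros. arXiv:1310.4197.

[10] J. Huh. The maximum likelihood degree of a very affine variety. *Compos. Math.* 149 (2013).

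[11] M. Michałek, B. Sturmfels, C. Uhler, P. Zwiernik. Exponential varieties. arXiv:1412.6185.

[12] J. Oldekop. Euler stratifications of second hypersimplices via delta-matroids. arXiv:2606.16482.

[13] D. Stasi, K. Sadeghi, A. Rinaldo, S. Petrović, S. E. Fienberg. β models for random hypergraphs with a given degree sequence. arXiv:1407.1004.
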